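# Lower Bounds on Conic Extended Formulations for Elastic Net Hyperparameter Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting regularization weights on a validation set is a bilevel program (BLP). Chen, Xu, Jiang and So (2024) rewrite it as a single-level problem that is convex up to one bilinear term, and find KKT points of a relaxation through a sequence of conic programs. We ask whether, for least-squares losses, a single conic program can solve the BLP. The program may be arbitrarily large and may depend in any way on the training data and validation features. The validation labels must enter only its objective, and affinely.

Such a program exists for the lasso and for ridge regression. We construct an elastic net instance with 16 features for which none exists over any product of semidefinite, second-order, exponential and three-dimensional power cones, even with bounded integer variables. For each such product, the worst-case error over labels is bounded away from zero. In contrast, every fixed elastic net instance has semidefinite formulations with error $\delta$ and order $O(\log^2(1/\delta))$.

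## 1 Introduction

A regularized estimator is usually fitted on one data set while its weights are chosen on another. For least-squares regression, this is the BLP

$$
\begin{aligned}
\min_{x\in\mathbb R^n,\ \lambda\in\mathbb R^\tau_+}\quad&\tfrac12\|A_{val}x-b\|^2\\
\text{s.t.}\quad&x\in\arg\min_{\hat x}\Big\{\tfrac12\|A_{tr}\hat x-b_{tr}\|^2+\sum_{i=1}^\tau\lambda_iP_i(\hat x)\Big\},
\end{aligned}\tag{1}
$$

where $b$ is the vector of validation labels and the $P_i$ are convex regularizers. The elastic net has $P_1=\|\cdot\|_1$ and $P_2=\frac12\|\cdot\|_2^2$. Keeping only $P_1$ gives the lasso, and keeping only $P_2$ gives ridge regression.

Chen et al. (2024) replace the lower-level (LL) problem by a constraint on its Fenchel duality gap. The only nonconvex term that remains is $\sum_i\lambda_ir_i$, where $r_i\ge P_i(x)$. Their algorithm LDMMA allows a gap of $\epsilon$, majorizes this term, and calls a conic solver at each iteration. The elastic net is their leading example.

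We study whether a better reformulation could remove the bilinear term altogether. Table 1 summarizes the answer.

**Table 1.** Exact formulations of (1), in the sense of Definition 2.1.

| Model | Tuned weights | Exact formulation |
|---|---|---|
| Lasso, weighted lasso | any number | second-order cone |
| Ridge, or elastic net along a line | 1 | semidefinite |
| Elastic net | 2 | in general none over the cones of Definition 2.2 |
| Sparse group lasso with one group | 2 | in general none over the cones of Definition 2.2 |

### 1.1 Related Work

Single-level methods for (1) use the LL value function (Gao et al., 2022) or the LL dual (Chen et al., 2024), and guarantee stationarity for a relaxed problem. Some bilevel learning problems allow more. Wang et al. (2021) reduce least-squares Stackelberg prediction games to one conic program.

On the negative side, Bolte et al. (2024) study the hardness of general BLPs. The lasso path can have exponentially many pieces (Mairal and Yu, 2012), and tuning one lasso weight is NP-hard (Sharma, 2026). Such results do not exclude large formulations. Indeed, the lasso has an exact one.

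Our question concerns extended formulations (Yannakakis, 1991; Gouveia et al., 2013). Scheiderer (2018a,b) proved that closed convex hulls of semialgebraic curves have semidefinite representations, whereas those of suitable polynomial images of surfaces do not. Further sets without such representations include copositive cones of order at least five (Bodirsky et al., 2022) and some hyperbolicity cones (OpenAI, 2026). Fawzi (2019), Averkov (2019) and Saunderson (2020) give obstructions to products of small cones. We know of no earlier result that excludes formulations of every size for a hyperparameter selection model.

### 1.2 Our Motivations and Contributions

The elastic net seems a good candidate for an exact formulation, since each of its two penalties has one. Moreover, for $\lambda_2>0$ its solutions are piecewise affine in $\lambda_1$, so the validation loss is piecewise quadratic in $\lambda_1$. A nonnegative polynomial on $\mathbb R^2$ that is quadratic in one variable is a sum of squares (Choi et al., 1980). Scheiderer's constructions start from polynomials that are not. The obstruction we find comes instead from the boundary of the solution surface.

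Our contributions are the following.

- We give a 16-feature elastic net instance with a diagonal training matrix that has no exact formulation over semidefinite, second-order, exponential and three-dimensional power cones. Here and below, the labels enter only the objective, affinely. No complexity assumption is used.
- For every $k$, a larger instance also excludes all additional cones of dimension at most $k$ that are definable with polynomials and the exponential function.
- On these instances, no fixed cone of this kind can represent the $\epsilon$-relaxation of Chen et al. once $\epsilon$ is small enough.
- For every fixed instance, we construct semidefinite formulations with error $\delta$ and order $O(\log^2(1/\delta))$.

## 2 Conic Reformulations for BLP

Fix $A_{tr}$, $b_{tr}$ and $A_{val}$. Let $S$ be the set of points that solve the LL problem for some $\lambda\ge0$. The optimal value of (1) is

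$$V(b)=\inf_{x\in S}\tfrac12\|A_{val}x-b\|^2 .$$

Replacing LL solutions by $\epsilon$-optimal points gives $V_\epsilon(b)$, the value of the relaxed problem of Chen et al. Apart from the term $\frac12\|b\|^2$, the objective is affine in $b$, and the constraints do not involve $b$. We ask a reformulation to keep this structure.

**Definition 2.1.** Let $K$ be a finite-dimensional closed convex cone. A *$K$-formulation* consists of an affine subspace $\mathcal L$ meeting $K$ and affine maps $c$ and $C$, all independent of $b$. Its value is

$$W(b)=\inf_{z\in K\cap\mathcal L}\Lambda_b(z),\qquad \Lambda_b(z)=\tfrac12\|b\|^2+c(z)-b^TC(z).$$

Its *error* on a set $\mathcal B$ is $\sup_{b\in\mathcal B}|W(b)-V(b)|$. It is *exact* if $W=V$. It is *semidefinite of order $N$* if $K=\mathbb S^N_+$.

Some restriction on the role of $b$ is necessary, since otherwise a program could simply contain the number $V(b)$. The definition covers the elastic net subproblem of LDMMA at a fixed iterate. It also covers the moment relaxations, of any order, of the single-level problem.

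Asking for the right prediction instead of the right value does not help. Suppose that for every $b$ some optimal $z$ has $C(z)=A_{val}x$ with $x$ optimal in (1). Then the finite concave functions $W-\frac12\|\cdot\|^2$ and $V-\frac12\|\cdot\|^2$ share a supergradient at every point. They therefore differ by a constant, which can be absorbed into $c$.

We call a set or function *definable* if it is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$.

**Definition 2.2.** A cone is *$k$-admissible* if it is a finite product of positive semidefinite cones of arbitrary orders and definable closed convex cones in spaces of dimension at most $k$.

Exponential cones and three-dimensional power cones with any real exponent are 3-admissible. Free variables, linear inequalities and second-order cones can be written with semidefinite cones. Finite disjunctions are covered by the following standard fact (Balas, 1979; Ceria and Soares, 1999).

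**Lemma 2.3.** The minimum of the values of finitely many $K_i$-formulations is the value of a $\prod_i(K_i\times\mathbb R_+)$-formulation.

## 3 Conic Formulations for Hyperparameter Selection

This section gives the positive results, for arbitrary data. The proofs are in Appendix B.

### 3.1 Exact Formulations

The following cases follow from standard tools, because their solution sets consist of finitely many polyhedra and rational arcs.

**Proposition 3.1.**

(i) If each $P_i$ is the $\ell_1$-norm of a subvector, then (1) has an exact second-order cone formulation. This remains true if $\lambda$ is restricted to a nonempty polyhedron in $\mathbb R^\tau_+$.

(ii) The elastic net with $\lambda$ restricted to a closed segment or half-line in $\mathbb R_+^2$ has an exact semidefinite formulation.

Thus it suffices to fix either elastic net weight, or their ratio.

### 3.2 Approximation via Jordan Blocks

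When both weights are free, we must minimize over one-parameter families of segments. We replace the position $t\in[-1,1]$ on a segment by a nonsymmetric matrix $J$ with $\|J\|\le1$ for which every $t\in[-1,1]$ is nearly an eigenvalue. Jordan blocks have large pseudospectra (Trefethen and Embree, 2005), so a small $J$ suffices.

**Theorem 3.2.** For any elastic net data $(A_{tr},b_{tr},A_{val})$ there is a constant $\kappa$ with the following property. For every $\delta\in(0,\frac12]$, some semidefinite formulation of order at most $\kappa\log^2(1/\delta)$ satisfies $V(b)\le W(b)\le V(b)+\delta$ for all $b$.

The constant $\kappa$ depends on the data and may be exponential in $n$.

## 4 Theoretical Investigations

We now show that the order in Theorem 3.2 cannot in general stay bounded as $\delta\to0$. The proofs are in Appendix A.

### 4.1 The Instance

Fix an integer $m\ge8$ and write $\lambda=(t,u)$. Take $n=2m$ and

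$$A_{tr}=\operatorname{diag}(1,\dots,m,1,\dots,m),\qquad b_{tr}=\big(\tfrac21,\dots,\tfrac2m,\tfrac11,\dots,\tfrac1m\big).$$

Put

$$v(u)=\Big(\frac1{i^2+u}\Big)_{i=1}^m,\qquad D(u)=\prod_{i=1}^m\Big(1+\frac u{i^2}\Big).$$

By soft thresholding, the unique elastic net solution is

$$x(t,u)=\big((2-t)_+\,v(u),\ (1-t)_+\,v(u)\big).$$

The polynomial $D^2+u^{2m}$ has degree $2m$ and is positive on $\mathbb R$. After subtracting a small positive multiple of $\sum_{i=0}^mu^{2i}$, it is still nonnegative and hence a sum of squares. It therefore has a positive definite Gram matrix. Factoring this matrix gives a vector $p(u)$ whose $m+1$ entries form a basis of the polynomials of degree at most $m$, with

$$\|p(u)\|^2=D(u)^2+u^{2m}.$$

For $R>0$, let $q(u)=R\,(1,u,\dots,u^{m-1})$. Partial fractions give matrices $T,T'$ and a vector $e$ such that

$$p/D=Tv-e,\qquad q/D=T'v.$$

Letting $u\to\infty$ shows that $\|e\|^2=1+(m!)^4\ge8$. The matrix $T'$ is $R$ times a fixed invertible matrix. Choose $R$ so large that $\|T'\xi\|\ge\|T\xi\|$ for all $\xi\in\mathbb R^m$. Define

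$$A_{val}(x',x'')=\big(T(x'-x''),\ T'(x'-2x'')\big),\qquad b_0=(e,0).$$

There are $2m$ training samples and $2m+1$ validation samples. The construction works over any real closed field, so we take all entries to be real algebraic numbers.

The prediction $y(t,u)=A_{val}x(t,u)$ is bounded and continuous on $\mathbb R_+^2$. It satisfies

$$
y(t,u)-b_0=\frac{(p(u),\,t\,q(u))}{D(u)}\quad(t\le1),\qquad \|y(t,u)-b_0\|\ge2\quad(t\ge1).\tag{2}
$$

For the second statement, note that $x''=0$ when $t\ge1$, so

$$\|y-b_0\|^2\ge\|Tx'-e\|^2+\|Tx'\|^2\ge\|e\|^2/2.$$

Finally, let $\mathcal B$ be a closed ball about the origin, of integer radius, that contains every point within distance 1 of $b_0$ or of some $y(t,u)$.

### 4.2 The Lower Bound

We first turn formulations into nonnegativity certificates on $X=(0,\infty)^2$.

**Definition 4.1.** A *$k$-system* consists of a finite-dimensional space $U$ and finitely many spaces $H_j$ with $\dim H_j\le k$. All of them are real vector spaces of definable functions on $X$. The system *certifies* $f$ if $f$ is a finite sum

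$$f=\sum_i h_i^2+\sum_jw_j,\qquad h_i\in U,\quad w_j\in H_j,\quad w_j\ge0\text{ on }X.$$

It certifies a set of functions if it certifies each member. A space is *invariant* if it is preserved by all substitutions $(t,u)\mapsto(\theta t,\theta'u)$ with $\theta,\theta'>0$. A system is invariant if all its spaces are.

We use two sets of functions.

- $\mathcal E$ consists of the functions $\|y(\cdot)-b\|^2-\rho$, with $b\in\mathcal B$ and $\rho\in\mathbb R$, that are nonnegative on $X$.
- $\mathcal P$ consists of the polynomials $t^2-2\beta(u)t+\alpha(u)$ that are nonnegative on $X$ and have $\deg\beta\le4$, $\deg\alpha\le m$, and $\beta(u)\le0$ for all large $u$.

**Lemma 4.2.** If $K$ is $k$-admissible and there are $K$-formulations with arbitrarily small error on $\mathcal B$, then some $k$-system certifies $\mathcal E$.

**Lemma 4.3.** If some $k$-system certifies $\mathcal E$, then some invariant $k$-system certifies $\mathcal P$.

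**Lemma 4.4.** For every $k\ge3$ there is an integer $m_k\ge8$, with $m_3=8$, such that no invariant $k$-system certifies $\mathcal P$ when $m\ge m_k$.

**Theorem 4.5.** Let $k\ge3$, and consider the instance of Section 4.1 with $m=m_k$. For $k=3$ it has 16 features.

(i) For every $k$-admissible cone $K$ there is $\delta_K>0$ such that every $K$-formulation has error at least $\delta_K$ on $\mathcal B$. In particular, none is exact.

(ii) There is $\gamma>0$ such that, for all small $\delta>0$, every semidefinite formulation with error at most $\delta$ on $\mathcal B$ has order at least $(\log\log(1/\delta))^\gamma$.

**Corollary 4.6.** Take the same data and any $k$-admissible cone $K$.

(i) There is $\epsilon_K>0$ such that, for $0\le\epsilon<\epsilon_K$, no $K$-formulation satisfies $V_\epsilon\le W\le V$ on $\mathcal B$.

(ii) Allowing finitely many bounded integer variables does not yield an exact formulation.

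(iii) Theorem 4.5 and parts (i) and (ii) also hold for the sparse group lasso with one group, whose regularizers are $\|x\|_1$ and $\|x\|_2$.

The proof borrows several ideas. Lemma 4.2 is a limiting version of the factorization arguments of Gouveia et al. (2013) and Scheiderer (2018b, Proposition 3.2, credited there to Hanselka). Infinitesimal rescaling appears in Scheiderer (2018b), and the reduction to fractional powers in Bodirsky et al. (2022). Prescribed zeros are used against small cones by Fawzi, Averkov and Saunderson. Stengle (1996) used a triple zero of a constraint to obstruct one particular family of certificates.

What we add is the embedding into the elastic net through the labels alone, and a monodromy argument in Lemma 4.4. That argument makes a triple zero obstruct all invariant systems at once.

## 5 Conclusion

For the elastic net, the bilinear term in the reformulation of Chen et al. (2024) cannot in general be traded for more variables and admissible cones, as long as the labels enter only the objective, affinely. The trade becomes possible if one weight is fixed or a small error is accepted.

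These results concern representation and give no lower bound on the time needed for a single label vector. Two questions remain open. The optimal order for our instance is known only to lie between $(\log\log(1/\delta))^\gamma$ and $O(\log^2(1/\delta))$. We also do not decide whether $V_\epsilon$, for one fixed $\epsilon>0$, is the value of some sufficiently large formulation.

## References

- Averkov, G. (2019). Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.*, 3.
- Balas, E. (1979). Disjunctive programming. *Ann. Discrete Math.*, 5.
- Basu, S., Pollack, R., and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.
- Bodirsky, M., Kummer, M., and Thom, A. (2022). Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.
- Bolte, J., Le, Q.-T., Pauwels, E., and Vaiter, S. (2024). Geometric and computational hardness of bilevel programming. arXiv:2407.12372.
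- Ceria, S. and Soares, J. (1999). Convex programming for disjunctive convex optimization. *Math. Program.*, 86.
- Chen, H., Xu, H., Jiang, R., and So, A. M.-C. (2024). Lower-level duality based reformulation and majorization minimization algorithm for hyperparameter optimization. *AISTATS*. arXiv:2403.00314.
- Choi, M.-D., Lam, T.-Y., and Reznick, B. (1980). Real zeros of positive semidefinite forms. I. *Math. Z.*, 171.
- Dette, H. and Studden, W. J. (2002). Matrix measures, moment spaces and Favard's theorem for the interval $[0,1]$ and $[0,\infty)$. *Linear Algebra Appl.*, 345.
- Fawzi, H. (2019). On representing the positive semidefinite cone using the second-order cone. *Math. Program.*, 175.
- Gao, L., Ye, J. J., Yin, H., Zeng, S., and Zhang, J. (2022). Value function based difference-of-convex algorithm for bilevel hyperparameter selection problems. *ICML*.
- Gouveia, J., Parrilo, P. A., and Thomas, R. R. (2013). Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38.
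- Mairal, J. and Yu, B. (2012). Complexity analysis of the lasso regularization path. *ICML*.
- OpenAI (2026). Hyperbolicity cones without semidefinite lifts. Preprint, github.com/openai/math.
- Saunderson, J. (2020). Limitations on the expressive power of convex cones without long chains of faces. *SIAM J. Optim.*, 30.
- Scheiderer, C. (2018a). Semidefinite representation for convex hulls of real algebraic curves. *SIAM J. Appl. Algebra Geom.*, 2.
- Scheiderer, C. (2018b). Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.*, 2. arXiv:1612.07048.
- Sharma, D. (2026). Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.
- Stengle, G. (1996). Complexity estimates for the Schmüdgen Positivstellensatz. *J. Complexity*, 12.
- Trefethen, L. N. and Embree, M. (2005). *Spectra and Pseudospectra*. Princeton University Press.
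- van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- Wang, J., Chen, H., Jiang, R., Li, X., and Li, Z. (2021). Fast algorithms for Stackelberg prediction game with least squares loss. *ICML*.
- Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9.
- Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.*, 43.

## A Proofs in Section 4

### A.1 Preliminaries

The real exponential field is o-minimal (Wilkie, 1996). We use these standard consequences (van den Dries, 1998).

- **(O1)** A definable subset of $\mathbb R$ is a finite union of points and intervals. The finite members of a definable family of sets have uniformly bounded cardinality.
- **(O2)** A bounded definable function on $(0,\nu_0)$ has a limit at $0$.
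- **(O3)** A definable family of nonempty sets has a definable selection.
- **(O4)** Finitely many definable functions on $\mathbb R^2$ are simultaneously $C^1$ on some nonempty open set.

Let $\phi:(0,\nu_0)\times X\to\mathbb R^d$ be definable. Its *limit space* is the set of all functions

$$\lambda\mapsto\lim_{\nu\downarrow0}a(\nu)^T\phi(\nu,\lambda),$$

where $a$ is a definable curve, given for small $\nu>0$, for which the limit exists and is finite at every $\lambda\in X$.

**Lemma A.1.** Consider $k$-systems indexed by small $\nu>0$. Suppose their spaces are spanned by the entries of $\phi(\nu,\cdot)\in\mathbb R^d$ and $\psi_j(\nu,\cdot)\in\mathbb R^k$, for finitely many definable maps $\phi,\psi_j$. Then the limit spaces form a $k$-system.

Suppose also that a definable family $f_\nu$ converges pointwise to $f:X\to\mathbb R$, and that the $\nu$-th system certifies $f_\nu$ for all small $\nu$. Then the limit system certifies $f$.

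*Proof.* The limit space of $\phi$ is a vector space of definable functions. If it had $d+1$ independent elements, their evaluation matrix at some $d+1$ points would be nonsingular. But that matrix is a limit of matrices of rank at most $d$. So the dimension is at most $d$, and likewise at most $k$ for each $\psi_j$.

By factoring a Gram matrix, we may assume that certificates use $d$ squares. Being the coefficients of a certificate of $f_\nu$ is a definable condition, so by (O3) we can choose the coefficients definably in $\nu$. At a fixed $\lambda$, each square and each $w_j$ lies between $0$ and $f_\nu(\lambda)$. By (O2), all $h_i$ and $w_j$ converge pointwise. Their limits certify $f$. ∎

**Lemma A.2.** Let $H$ be an invariant space of definable functions on $X$, of finite dimension $d\ge1$. In the coordinates $\xi=(\log t,\log u)$, any basis $\Phi$ of $H$ satisfies

$$\Phi(\xi)=\exp(\xi_1G_1+\xi_2G_2)\,\Phi(0)$$

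for commuting real matrices $G_1,G_2$ with real eigenvalues. Hence each element of $H$ is a real linear combination of at most $d^3$ functions

$$t^au^{a'}(\log t)^j(\log u)^{j'},\qquad a,a'\in\mathbb R,\quad 0\le j,j'<d.$$

*Proof.* In these coordinates $H$ is translation invariant, so $\Phi(\xi+\zeta)=M(\zeta)\Phi(\xi)$ for a homomorphism $M:\mathbb R^2\to GL_d(\mathbb R)$. By (O4) and this identity, $\Phi$ is $C^1$ everywhere. Evaluating at $d$ points where the values of $\Phi$ are independent shows that $M$ is $C^1$ and definable. Thus $M(\zeta)=\exp(\zeta_1G_1+\zeta_2G_2)$ with commuting $G_1,G_2$.

A nonreal eigenvalue $\mu$ of either matrix would make $s\mapsto\operatorname{Im}e^{s\mu}$ definable. Its zero set is infinite and discrete, contrary to (O1). The last statement follows by decomposing into joint generalized eigenspaces. ∎

### A.2 Proof for Lemma 4.2

For fixed $K$, a formulation is specified by a fixed number of real parameters, and having error at most $\delta$ on $\mathcal B$ is a definable condition. By (O3), choose such a formulation definably in $\delta\in(0,\frac16)$. We omit $\delta$ from the notation for $\mathcal L$, $c$, $C$ and $\Lambda_b$. Every feasible $z$ satisfies

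$$\Lambda_b(z)\ge V(b)-\delta\ge-\delta\qquad(b\in\mathcal B).\tag{3}$$

Let $\lambda\in X$ and $y=y(\lambda)$. Since $V(y)=0$, we can definably choose a feasible $z=z(\delta,\lambda)$ with $\Lambda_y(z)\le2\delta$. For all $b$,

$$\Lambda_b(z)=\Lambda_y(z)+\tfrac12\|b-y\|^2-(b-y)^T(C(z)-y).$$

Applying (3) to every $b$ at distance $\sqrt{6\delta}$ from $y$ gives $\|C(z)-y\|\le\sqrt{6\delta}$. Also $\Lambda_y(z)\ge-\delta$. Hence

$$\lim_{\delta\downarrow0}\Lambda_b(z(\delta,\lambda))=\tfrac12\|y(\lambda)-b\|^2.\tag{4}$$

Write $z=(z_j)_j$ according to the factors of $K$. Define the $\delta$-th system as follows. The space $U$ is spanned by $1$ and the entries of $z_j(\delta,\cdot)^{1/2}$ for all semidefinite factors. For each other factor, $H_j$ is spanned by the entries of $z_j(\delta,\cdot)$.

Take $f=\|y-b\|^2-\rho\in\mathcal E$. Continuity of $y$ gives $\rho\le2V(b)$. By (3), the affine function $2\Lambda_b-\rho+2\delta$ is nonnegative on $K\cap\mathcal L$.

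Let $F=\prod_jF_j$ be the smallest face of $K$ containing $K\cap\mathcal L$. Then $\mathcal L$ meets the relative interior of $F$, so conic duality over $F$ holds with dual attainment. Thus

$$2\Lambda_b(z)-\rho+2\delta=s_0+\sum_j\langle s_j,z_j\rangle\qquad(z\in K\cap\mathcal L),$$

where $s_0\ge0$ and $\langle s_j,\cdot\rangle\ge0$ on $F_j$.

A face of a semidefinite cone has the form $\{Z\succeq0:Z=\Pi Z\Pi\}$ for an orthogonal projection $\Pi$. For such a factor we may replace $s_j$ by $\Pi s_j\Pi\succeq0$. Then $\langle s_j,z_j\rangle=\|s_j^{1/2}z_j^{1/2}\|_F^2$, which at $z=z(\delta,\cdot)$ is a sum of squares of elements of $U$. Each other factor contributes a nonnegative element of $H_j$.

So the $\delta$-th system certifies $2\Lambda_b(z(\delta,\cdot))-\rho+2\delta$. By (4) and Lemma A.1, the limit system certifies $f$. This system does not depend on $f$. ∎

### A.3 Proof for Lemma 4.3

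**Step 1: certifying $\mathcal P$.** Let $f=t^2-2\beta t+\alpha\in\mathcal P$. Nonnegativity means that $\alpha\ge(\beta_+)^2$ on $(0,\infty)$. Choose $u_*>0$ with $\beta\le0$ on $[u_*,\infty)$.

For small $\nu>0$ put $s=\nu^{m-1}$, and define $\Delta=(\Delta_1,\Delta_2)$ by the polynomial identities

$$-2\Delta_1^Tp(u)=R^2s^2D(\nu u_*)\,\alpha(u/\nu),\qquad \Delta_2^Tq(u)=R^2s\,\beta(u/\nu).$$

They have unique solutions, because the entries of $p$ and $q$ are bases in degrees at most $m$ and $m-1$. The coefficients on the right are $O(\nu^{m-2})$ and $O(\nu^{m-5})$. So $\|\Delta\|\le\frac12$ for small $\nu$, and $b_0+\Delta\in\mathcal B$. Set

$$E_\nu=\|y-b_0-\Delta\|^2-1-\|\Delta\|^2=\|y-b_0\|^2-1-2\Delta^T(y-b_0).$$

We claim that $E_\nu\in\mathcal E$. For $t\ge1$, (2) gives

$$E_\nu\ge\|y-b_0\|^2-1-\|y-b_0\|\ge1.$$

For $t\le1$, it gives

$$
\begin{aligned}
D(u)^2E_\nu={}&u^{2m}+t^2\|q(u)\|^2-2R^2st\,D(u)\beta(u/\nu)\\
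&+R^2s^2D(u)D(\nu u_*)\alpha(u/\nu).
\end{aligned}\tag{5}
$$

If $\beta(u/\nu)\le0$, all four terms are nonnegative. Otherwise $u<\nu u_*$, so $D(\nu u_*)\ge D(u)$. Since $\|q\|\ge R$, the right side of (5) is then at least $R^2\big(t-sD(u)\beta(u/\nu)\big)^2$. This proves the claim.

We have $\nu^{2m}/s^2=\nu^2$, $D(0)=1$ and $\|q(0)\|=R$. Hence (5) yields

$$\lim_{\nu\downarrow0}\frac{E_\nu(st,\nu u)}{R^2s^2}=f(t,u)\qquad\text{for all }(t,u)\in X.$$

Compose the system that certifies $\mathcal E$ with $(t,u)\mapsto(\nu^{m-1}t,\nu u)$. By Lemma A.1, the limit system certifies all of $\mathcal P$.

**Step 2: invariance.** If $f\in\mathcal P$, then $\nu^2f(t/\nu,u)\in\mathcal P$. So a system that certifies $\mathcal P$ still does so after composition with $(t,u)\mapsto(\nu t,u)$. By Lemma A.1, so does the limit of these systems.

Let $\phi$ be a basis of one of the original spaces, and let $h(t,u)=\lim_\nu a(\nu)^T\phi(\nu t,u)$ lie in its limit space. Then

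$$h(\theta t,u)=\lim_{\nu\downarrow0}a(\nu/\theta)^T\phi(\nu t,u).$$

Thus each limit space is preserved by scalings of $t$.

Since $f(t,u/\nu)\in\mathcal P$ as well, we can repeat the argument in $u$. This second limit keeps the invariance in $t$. Indeed, a basis now satisfies $\phi(\theta t,u)=M_\theta\phi(t,u)$, so scaling $t$ only replaces $a(\nu)$ by $M_\theta^Ta(\nu)$. ∎

### A.4 Proof for Lemma 4.4

Let

$$\beta(u)=(u-1)^3(2-u),\qquad\Gamma=\{(\beta(u),u):1<u<2\}\subset X.$$

**Step 1: small spaces.** We show that there is an integer $r=r(k)$, with $r(3)=3$, for which the following holds.

> Let $H$ be an invariant space of definable functions with $\dim H\le k$. If a sequence of nonnegative elements of $H$ tends to zero at $r$ distinct points of $\Gamma$, then it tends to zero at every point of $\Gamma$.

For general $k$, Lemma A.2 shows that the functions $u\mapsto w(\beta(u),u)$, for all such $H$ and all $w\in H$, lie in one definable family. Its parameters are the coefficients and exponents. These functions are analytic on $(1,2)$, so those that are not identically zero have discrete zero sets. By (O1), they have fewer than $r$ zeros for some $r=r(k)$. Evaluation at $r$ distinct points is therefore injective on the finite-dimensional space $H|_\Gamma$, which proves the statement.

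For $k=3$, use logarithmic coordinates. There $H$ consists of analytic functions and is closed under translation and differentiation. Let $w\in H$ be nonzero and nonnegative, with a zero that we translate to the origin. We show that its zero set is a line.

Choose linear coordinates $\zeta_1,\zeta_2$ such that $w$ does not vanish identically on the first axis. Let $j\ge2$ be its order of vanishing along that axis. Then $w,\partial_1w,\dots,\partial_1^jw$ are independent. Hence $j=2$, and these three functions span $H$. Since $\partial_1^2w(0)\neq0$, we can choose the second axis so that $\partial_1\partial_2w(0)=0$. Write

$$\partial_2w=c_0w+c_1\partial_1w+c_2\partial_1^2w.$$

Evaluation at the origin gives $c_2=0$. Applying $\partial_1$ and evaluating again gives $c_1=0$. Thus $w=e^{c_0\zeta_2}\omega(\zeta_1)$.

By Lemma A.2, $\omega$ is a nonzero solution of a third-order homogeneous linear equation with constant coefficients and real characteristic roots. By Rolle's theorem, it has at most two zeros, counted with multiplicity. So the zero set of $w$ is the line $\zeta_1=0$.

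In logarithmic coordinates, $\Gamma$ is the graph of the strictly concave function $\xi\mapsto3\log(e^\xi-1)+\log(2-e^\xi)$. No three of its points are collinear. Hence no nonzero nonnegative $w\in H$ vanishes at three given points of $\Gamma$. By compactness, for nonnegative $w$ the sum of these three values is at least a fixed positive multiple of $\|w\|$. This proves the statement with $r=3$.

Set $m_k=\max\{8,2r(k)+1\}$, so that $m_3=8$. Suppose that $m\ge m_k$ and that an invariant $k$-system certifies $\mathcal P$.

**Step 2: restriction to $\Gamma$.** Choose distinct $u_1,\dots,u_r\in(1,2)$ and put

$$g(u)=(u-1)\prod_{i=1}^r(u-u_i)^2.$$

For $\eta>0$, the set $\{u\ge0:g(u)+\eta\le0\}$ is a compact subset of $[0,1)$. On that set $\beta<0$, so $(t-\beta)^2\ge\beta^2>0$ for $t>0$. Thus, for some $\theta=\theta(\eta)>0$,

$$f_\eta=(t-\beta(u))^2+\theta\,(g(u)+\eta)\in\mathcal P.$$

Let $U_0$ be the subspace of those $h\in U$ that stay bounded as $t\downarrow0$ for each fixed $u>0$. Each $h_i$ in a certificate of $f_\eta$ lies in $U_0$, because $h_i^2\le f_\eta$. We may assume that there are $\dim U_0$ squares. Dividing the certificate by $\theta$ gives

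$$g+\eta=\sum_ih_{i,\eta}^2+\sum_jw_{j,\eta}\quad\text{on }\Gamma,$$

with $h_{i,\eta}\in U_0$ and with $w_{j,\eta}\in H_j$ nonnegative on $X$.

Let $\eta\to0$ along a sequence. At the points $(\beta(u_i),u_i)$ we have $0\le w_{j,\eta}\le\eta$. By Step 1, $w_{j,\eta}\to0$ on $\Gamma$. The restrictions $h_{i,\eta}|_\Gamma$ are pointwise bounded and lie in the finite-dimensional space $U_0|_\Gamma$, so they converge along a subsequence. We obtain $h_i\in U_0$ with

$$g(u)=\sum_ih_i(\beta(u),u)^2\qquad(1<u<2).\tag{6}$$

**Step 3: monodromy.** By Lemma A.2, each $h_i$ is a finite sum of terms $\chi(u)t^a(\log t)^j$ with distinct pairs $(a,j)$. Each $\chi$ is holomorphic on $\operatorname{Re}u>0$ and real on $(0,\infty)$. Boundedness as $t\downarrow0$ excludes the terms with $a<0$ and those with $a=0<j$. So (6) becomes

$$g(u)=\sigma(u)+\sum_{a>0,\ j\ge0}\chi_{a,j}(u)\,\beta(u)^a(\log\beta(u))^j\qquad(1<u<2).\tag{7}$$

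The sum is finite, and $\sigma$ and the $\chi_{a,j}$ are holomorphic on $\operatorname{Re}u>0$. Moreover, $\sigma\ge0$ on all of $(0,\infty)$, because it is the sum of the squared coefficients with $(a,j)=(0,0)$.

Fix $u\in(1,2)$. Continue (7) analytically $\ell$ times around the circle with center $2$ through $u$. This circle lies in the right half-plane and encloses only the simple zero of $\beta$ at $2$. Hence, for every $\ell\in\mathbb Z$,

$$g(u)-\sigma(u)=\sum_{a>0,\ j\ge0}\chi_{a,j}(u)\,\beta(u)^ae^{2\pi\mathrm ia\ell}\big(\log\beta(u)+2\pi\mathrm i\ell\big)^j.$$

The sequences $\ell\mapsto\ell^j\zeta^\ell$, for distinct pairs $(j,\zeta)$ with $\zeta\ne0$, are linearly independent. Therefore the terms with integer $a$ form a polynomial in $\ell$ that is identically equal to $g(u)-\sigma(u)$. Evaluating this polynomial at the complex number $\ell=-\log\beta(u)/(2\pi\mathrm i)$ gives

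$$g(u)-\sigma(u)=\sum_{a\in\mathbb Z,\ a\ge1}\chi_{a,0}(u)\,\beta(u)^a.$$

Both sides are analytic on $(0,\infty)$, so the identity extends from $(1,2)$ to that interval. Since $\beta$ has a triple zero at $1$, we get $\sigma(u)=g(u)+O(|u-1|^3)$. But $g(1)=0$ and $g'(1)>0$. Thus $\sigma$ is negative just to the left of $1$, a contradiction. ∎

### A.5 Proof for Theorem 4.5

(i) If the infimum of the errors were zero, Lemmas 4.2 and 4.3 would contradict Lemma 4.4.

(ii) We use effective quantifier elimination (Basu et al., 2006, Theorem 14.16) in the following form. Consider a prenex formula with one free variable, a bounded number of quantifier blocks and $L\ge2$ variables, whose polynomials have bounded degree and bounded integer coefficients. It is equivalent to a quantifier-free formula whose polynomials have integer coefficients of bit size $2^{L^{O(1)}}$.

Let $\delta_N$ be the infimum of the errors on $\mathcal B$ of semidefinite formulations of order $N\ge2$. It is finite, and it is positive by (i). Error at most $\delta$ is achievable exactly when

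$$\exists(\mathcal L,c,C)\quad\forall\big(b\in\mathcal B,\ \omega=V(b),\ \eta>0,\ z\succeq0\big)\quad\exists z'\succeq0$$

such that

$$\big(z\in\mathcal L\Rightarrow\Lambda_b(z)\ge\omega-\delta\big),\qquad z'\in\mathcal L,\qquad\Lambda_b(z')\le\omega+\delta+\eta.$$

The data are algebraic, so the graph of $V$ on $\mathcal B$ has a fixed quantifier-free description over $\mathbb Z$. Writing $z$ and $z'$ as matrix squares gives a formula of the above kind with $L=N^{O(1)}$.

The number $\delta_N$ is a boundary point of the set that this formula defines. It is therefore a root of a nonzero integer polynomial with coefficients of bit size $2^{N^{O(1)}}$. Cauchy's root bound gives $\log(1/\delta_N)\le2^{N^{O(1)}}$, which proves (ii). ∎

### A.6 Proof for Corollary 4.6

(i) Since $A_{tr}^TA_{tr}\succeq I$, every $\epsilon$-optimal LL point is within $\sqrt{2\epsilon}$ of $S$. Hence, on $\mathcal B$,

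$$0\le V-V_\epsilon\le\operatorname{diam}(\mathcal B)\,\|A_{val}\|\sqrt{2\epsilon}.$$

The right side is below $\delta_K$ for small $\epsilon$.

(ii) Enumerate the feasible integer assignments and apply Lemma 2.3. The resulting cone is again $k$-admissible.

(iii) A nonzero $x$ is optimal for the penalty $t\|x\|_1+\mu\|x\|_2$ exactly when it is optimal for the elastic net with weights $(t,\mu/\|x\|_2)$, because the optimality conditions coincide. Both solution sets contain $0$. So both models have the same $S$ and $V$. The proofs of (i) and (ii) are unchanged. ∎

## B Proofs in Sections 2 and 3

### B.1 Proof for Lemma 2.3

Write the $i$-th affine subspace as $\{z:E_iz=e_i\}$ and the $i$-th objective as $\frac12\|b\|^2+l_{i,b}(z)+a_{i,b}$, with $l_{i,b}$ linear. Consider

$$
\begin{aligned}
\inf\quad&\tfrac12\|b\|^2+\sum_i\big(l_{i,b}(z_i)+\theta_ia_{i,b}\big)\\
\text{s.t.}\quad&z_i\in K_i,\quad\theta_i\ge0,\quad E_iz_i=\theta_ie_i,\quad\sum_i\theta_i=1.
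\end{aligned}
$$

Its value is at most $\min_iW_i(b)$. For the converse, we may assume that this minimum is finite. If $\theta_i>0$, then $z_i/\theta_i$ is feasible for the $i$-th program. If $\theta_i=0$, then $z_i$ is a recession direction of that program, so $l_{i,b}(z_i)\ge0$. The objective is therefore at least $\sum_i\theta_iW_i(b)$. ∎

### B.2 Proof for Proposition 3.1(i)

Fix a sign pattern $s\in\{-1,0,1\}^n$. Let $\omega_j(\lambda)$ be the total weight on $|x_j|$, which is linear in $\lambda$, and let $g=A_{tr}^T(b_{tr}-A_{tr}x)$. The optimality conditions for this pattern are

$$s_jx_j\ge0,\ \ g_j=s_j\omega_j\quad(s_j\ne0);\qquad x_j=0,\ \ |g_j|\le\omega_j\quad(s_j=0).$$

They define a polyhedron in $(x,\lambda)$, so $S$ is a finite union of polyhedra. On each of them, minimize $\frac12\|b\|^2+\sigma-b^TA_{val}x$ subject to $\sigma\ge\frac12\|A_{val}x\|^2$. This is a second-order cone formulation. Now apply Lemma 2.3. ∎

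### B.3 Proofs for Proposition 3.1(ii) and Theorem 3.2

Solutions with $\lambda_2=0$ are covered exactly by Proposition 3.1(i). By Lemma 2.3, it remains to treat $\lambda_2>0$.

**Step 1: rational patches.** Let $x^\circ$ be a least-squares solution. An LL solution $x$ has penalty at most that of $x^\circ$. So $\|x\|_1\le\|x^\circ\|_1$ or $\|x\|_2\le\|x^\circ\|_2$, and these solutions form a bounded set.

For a sign pattern $s$ with support $I$, let $A_I$ consist of the corresponding columns of $A_{tr}$. The solution is

$$x_I=(A_I^TA_I+\lambda_2\,\mathrm{Id})^{-1}(A_I^Tb_{tr}-\lambda_1s_I).$$

The remaining optimality conditions are weak inequalities that are affine in $\lambda_1$, with coefficients rational in $\lambda_2$.

When both weights are free, we may impose $0\le\lambda_1\le\|A_{tr}^Tb_{tr}\|_\infty$ without losing a solution. Then $(0,\infty)$ splits into finitely many points and open intervals. As $\lambda_2$ ranges over one of them, the feasible set of $\lambda_1$ is either always empty or a compact interval whose endpoints are fixed rational functions of $\lambda_2$.

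Reparametrize each open interval by $(0,1)$ with a Möbius map. It follows that the closure of the set of predictions is a finite union of patches

$$\{\gamma_0(u)+t\gamma_1(u):u\in[0,1],\ |t|\le1\},$$

with $\gamma_0,\gamma_1$ rational. By boundedness, they have no poles on $[0,1]$.

If $\lambda$ is restricted to a segment or half-line, each sign pattern holds on finitely many points and intervals, where $x$ is rational in the parameter. We then get the same description with $\gamma_1=0$. In both cases, Lemma 2.3 reduces the problem to one patch.

**Step 2: the matrix $J$.** Let $Z$ be the upper shift matrix of order $l\ge1$. Let $J$ be the direct sum of the scalars $\pm1$ and the blocks

$$\pm\big((1-2^{-j})\,\mathrm{Id}+2^{-j}Z\big),\qquad j=0,\dots,l.$$

Then $\|J\|\le1$, and $J$ has order $2l(l+1)+2$.

For $|\omega|\le\frac12$, the vector $\psi=(1,\omega,\dots,\omega^{l-1})$ satisfies $\|\psi\|\ge1$ and $\|Z\psi-\omega\psi\|\le2^{-l}$. The numbers $1-2^{-j}+2^{-j}\omega$ cover $[0,1-2^{-l-1}]$, and the scalar $1$ handles the rest of $[0,1]$. By symmetry, for each $t\in[-1,1]$ there is a unit vector $\psi$ with

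$$\|J\psi-t\psi\|\le2^{-l}.\tag{8}$$

Define

$$M_b(u)=\tfrac12\Big[\|\gamma_0-b\|^2\,\mathrm{Id}+(\gamma_0-b)^T\gamma_1\,(J+J^T)+\|\gamma_1\|^2J^TJ\Big],$$

and let $v_b(u)=\min_{|t|\le1}\frac12\|\gamma_0+t\gamma_1-b\|^2$. We claim that

$$v_b(u)\le\lambda_{\min}(M_b(u))\le v_b(u)+\tfrac12\,4^{-l}\|\gamma_1(u)\|^2.\tag{9}$$

For a unit vector $\psi$, the number $t=\psi^TJ\psi$ satisfies $|t|\le1$ and $t^2\le\|J\psi\|^2$. This gives the left inequality.

If $v_b(u)$ is attained at $t=\pm1$, the corresponding scalar block gives equality. Otherwise it is attained at an interior $t$, where $(\gamma_0-b)^T\gamma_1=-t\|\gamma_1\|^2$. For every unit vector $\psi$ we then have

$$\psi^TM_b\psi=v_b(u)+\tfrac12\|\gamma_1\|^2\|J\psi-t\psi\|^2,$$

and (8) gives the right inequality.

**Step 3: the semidefinite program.** We use the following result of Dette and Studden (2002). Real symmetric matrices $Y_0,\dots,Y_{2r}$ are the moments $\int_0^1u^i\,d\mu$ of a positive semidefinite matrix-valued measure $\mu$ if and only if

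$$[Y_{i+j}]_{i,j=0}^r\succeq0,\qquad[Y_{i+j+1}-Y_{i+j+2}]_{i,j=0}^{r-1}\succeq0.$$

Let $d(u)$ be a common denominator of $\gamma_0$ and $\gamma_1$ with no zero on $[0,1]$. Both $d^2$ and $d^2\big(M_b-\frac12\|b\|^2\,\mathrm{Id}\big)$ are polynomial in $u$, of degree at most $2r$ for some $r\ge1$ independent of $l$. The coefficients of the latter are affine in $b$. Hence

$$
\begin{aligned}
\inf_\mu\quad&\tfrac12\|b\|^2+\int_0^1d(u)^2\operatorname{tr}\Big(\big(M_b(u)-\tfrac12\|b\|^2\,\mathrm{Id}\big)\,d\mu(u)\Big)\\
\text{s.t.}\quad&\int_0^1d(u)^2\operatorname{tr}d\mu(u)=1,
\end{aligned}
$$

written in terms of moments, is a semidefinite formulation of order $O(rl^2)$.

Its value is $\min_{u\in[0,1]}\lambda_{\min}(M_b(u))$. Indeed, this number is a lower bound for every feasible $\mu$, and a rank-one point mass attains it.

By (9), the formulation is exact when $\gamma_1=0$, which proves Proposition 3.1(ii). In general, $l=O(\log(1/\delta))$ makes the error at most $\delta$ for every $b$, which proves Theorem 3.2. ∎
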